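# LOCAL CONVERGENCE OF BFGS AND OTHER LINESEARCH METHODS ON THE SPACE OF SMOOTH SHAPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence rates of Riemannian linesearch methods require the objective to be smooth in the norm in which its Hessian is coercive. In shape optimization this usually fails, and we prove local convergence without it. We consider a reparametrization invariant objective and a weak metric of the same Sobolev order, both smooth on one stronger Sobolev space of embeddings. The minimizer is assumed to be smooth and to satisfy a Polyak–Łojasiewicz inequality, which follows from strict stability. From every sufficiently close smooth initial shape, steepest descent and BFGS with bounded Wolfe steps converge linearly in every $C^l$ norm, without smoothing or reparametrization. If unit steps are preferred and the Hessian, taken relative to the metric, is a compact perturbation of a projection, then BFGS converges superlinearly. Closeness is measured with additional derivatives. For steepest descent, the number needed in the worst case is proportional to the condition number. The results apply to elliptic shape optimization with Steklov–Poincaré metrics and to segmentation with the $H^1$ metric.

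**Key words.** shape optimization, weak Riemannian metric, two-norm discrepancy, BFGS method, Wolfe conditions

**AMS subject classifications.** 49Q10, 90C48, 90C53, 58D10

## 1. Introduction.

A common way to minimize a shape functional is to represent its derivative in a Sobolev metric, to form a gradient or quasi-Newton direction, and to deform the shape by a step found through a linesearch. Ring and Wirth [16] proposed to analyze such algorithms as optimization methods on infinite-dimensional Riemannian manifolds. They proved superlinear convergence of the BFGS scheme on Hilbert manifolds, under conditions on the vector transport, and tested the scheme numerically on shape spaces.

Two obstacles separate that theory from typical shape problems. The first is the *two-norm discrepancy*. The Hessian of a well-posed elliptic shape problem is typically coercive in $H^{1/2}$, and that of a perimeter problem in $H^1$. Small balls in these spaces contain maps that are not embeddings. A linesearch only detects the weak norm, so nothing in it prevents the shapes from losing their regularity. The second obstacle is that the algorithms move parametrized shapes. Minimizers then come in infinite-dimensional families, and the Hessian vanishes on all tangential fields.

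The role of the two norms in optimality conditions and in Ritz–Galerkin approximation has been clarified by Dambrine and Lamboley [3] and by Eppler, Harbrecht, and Schneider [7], among others. Schulz [17] carried the Riemannian analysis of Newton's method over to shapes, under hypotheses modeled on the classical ones. Sturm [19] analyzed a Newton method based on finitely many approximate normal fields. Schulz, Siebenborn, and Welker [18] introduced Steklov–Poincaré metrics together with a limited memory BFGS scheme, whose efficiency they demonstrated numerically.

More recent work addresses descent methods in function space. Deckelnick, Herbert, and Hinze [4] show that the shape derivative tends to zero along $W^{1,\infty}$ steepest descent. In two dimensions they obtain a convergent subsequence if the deformations stay bounded. Zalbertus, Pfeffer, and Schmeding [20] show on weak Riemannian manifolds that sufficient decrease forces the gradients to zero and makes accumulation points critical. To our knowledge, convergence of the shapes generated by BFGS has not been proved in the presence of the two obstacles above.

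This article gives a local theory that overcomes both. We assume that the objective and the metric are invariant under reparametrization, have the same order, and are smooth on a single Sobolev space. The minimizer must be smooth and satisfy a Polyak–Łojasiewicz inequality in the weak norm. There are three main results.

- Steepest descent and BFGS with bounded Wolfe steps converge from all initial shapes that are close enough in a sufficiently high Sobolev norm. For smooth initial shapes the convergence holds in $C^\infty$, with the same asymptotic rate in every norm (Theorems 3.6 and 3.7).
- If unit steps are preferred and the Hessian is a compact perturbation of a projection, BFGS converges superlinearly (Theorem 3.8). We use the two-loop form of the method, based on the current metric. It needs neither an isometric transport nor the nuclear norm conditions of [16].
- For steepest descent, a number of additional derivatives proportional to the condition number always suffices. A smaller multiple of the condition number can fail (Theorems 3.6 and 4.2). Thus the Hilbert space convergence theorem does not survive if one merely starts close to the minimizer in a fixed stronger norm.

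The proofs allow high norms to grow. Reparametrization invariance limits this growth to a geometric rate that is *independent of the number of derivatives*, and interpolation with the decaying weak norm then controls all intermediate norms. Deriving regularity from invariance is an idea of Ebin and Marsden [6]; see also [2]. Balancing low against high norms is familiar from Nash–Moser theory [9]. For BFGS we build on bounded deterioration [1] and on the compactness arguments known in Hilbert space and optimal control [8, 11], with a further argument for the kernel of the Hessian.

Section 2 fixes the setting. Section 3 treats general linesearch methods and steepest descent, followed by BFGS in section 3.1 and methods with short memory in section 3.2. Section 4 contains the counterexample and two applications. The BFGS proofs are collected in the appendix.

## 2. Notations.

Let $\Gamma\subset\mathbb R^d$ be a smooth compact submanifold without boundary. It represents the optimal shape, and $x^*:\Gamma\to\mathbb R^d$ denotes the inclusion. We write $H^t=H^t(\Gamma;\mathbb R^d)$ and $(\cdot,\cdot)$ for the $L^2$ pairing. Fix $\sigma\ge0$ and an integer $n\ge1$ with
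$$r:=\sigma+n>1+\tfrac12\dim\Gamma .$$
Let $U$ be an open ball around $x^*$ in $H^r$ that consists of embeddings. We shrink it when necessary. A reparametrization is a smooth diffeomorphism $\chi$ of $\Gamma$. Our assumptions are as follows.

**(A1)** The objective $f:U\to\mathbb R$ is smooth, and $\mathrm Df(x)v=(f'(x),v)$ for a smooth map $f':U\to H^{r-2\sigma}$.

**(A2)** The metric $g_x(v,w)=(L_xv,w)$ is an inner product on $H^r$. Here $L_x:H^r\to H^{r-2\sigma}$ is an isomorphism that depends smoothly on $x\in U$ in the operator norm.

**(A3)** If $x,x\circ\chi\in U$, then $f(x\circ\chi)=f(x)$ and $g_{x\circ\chi}(v\circ\chi,w\circ\chi)=g_x(v,w)$.

Set $\|v\|_x^2=g_x(v,v)$, $\|\cdot\|=\|\cdot\|_{x^*}$, $f^*=f(x^*)$, and
$$\nabla f(x)=L_x^{-1}f'(x),\qquad A_x=L_x^{-1}\mathrm Df'(x).$$

**(A4)** For some $\mu>0$ and all $x\in U$,
$$0\le 2\mu\,(f(x)-f^*)\le\|\nabla f(x)\|_x^2 .$$

A *minimizer* is a point $z\in U$ with $f(z)=f^*$. Proposition 4.1 derives the Polyak–Łojasiewicz inequality (A4) from the usual second order condition.

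A map $F$ is *equivariant* if $F(w\circ\chi)=F(w)\circ\chi$ whenever both sides are defined, where $\chi$ acts on all arguments. By (A3), the maps $\nabla f$ and $(x,v)\mapsto A_xv$ are equivariant.

**(A5)** The retraction $R_x(s)\in H^r$ and the transport $T_{x,s}\in\mathcal L(H^r)$ are smooth in $(x,s)$ near $(x^*,0)\in H^r\times H^r$. The maps $R_x(s)$ and $T_{x,s}v$ are equivariant, $R_x(0)=x$, $\mathrm DR_x(0)=T_{x,0}=\mathrm{id}$, and
$$\|\mathrm DR_x(s)s-s\|\le C\|s\|_{H^r}\|s\|,\qquad \|T_{x,s}v-v\|\le C\|s\|_{H^r}\|v\| .$$

The basic example is the perturbation of the identity, $R_x(s)=x+s$ with $T_{x,s}=\mathrm{id}$. As in [16], we write $f_{R_x}=f\circ R_x$.

Estimates in the weak norm follow from symmetry, by a principle that goes back to Lax [12].

**LEMMA 2.1.** *Under (A1) and (A2), $g_x$ and $\mathrm D^2f(x)$ extend to bounded symmetric forms on $H^\sigma$ that depend smoothly on $x\in U$. The norm $\|\cdot\|_x$ is equivalent to that of $H^\sigma$. The operator $A_x\in\mathcal L(H^\sigma)$ is $g_x$-selfadjoint and smooth in $x$.*

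*Proof.* By duality, a bounded symmetric operator $H^r\to H^{r-2\sigma}$ is also bounded from $H^{2\sigma-r}$ to $H^{-r}$. Interpolation bounds it from $H^\sigma$ to $H^{-\sigma}$. This extension is a bounded linear operation, so it preserves smooth dependence on $x$. Apply it to $L_x$ and $\mathrm Df'(x)$. In the same way, $L_x^{-1}$ is bounded from $H^{-\sigma}$ to $H^\sigma$. Hence the nonnegative form $g_x$ is coercive on $H^\sigma$. ∎

We put $M=\max\{\mu,\|A_{x^*}\|\}$ and call $\kappa=M/\mu$ the *condition number*.

Choose finitely many smooth vector fields $\partial_i$ that span every tangent space of $\Gamma$. Let $|\cdot|_0$ be any norm defining the topology of $H^r$, and set
$$|v|_m=|v|_0+\sum_i|\partial_i^mv|_0\qquad(m\ge1).$$
Since $\sum_i(\partial_i^m)^*\partial_i^m$ is elliptic, $|v|_m$ is finite exactly for $v\in H^{r+m}$, and it is an equivalent norm there. For $0\le l\le m$, interpolation gives
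$$|v|_l\le C\|v\|^{1-\theta}|v|_m^\theta,\qquad\theta=\frac{n+l}{n+m}.\tag{2.1}$$

**LEMMA 2.2.** *Assume (A1)–(A5). After shrinking $U$, the following holds for $x,z\in U$ and small $|s|_0$, with $\eta=|x-z|_0+|s|_0$:*
$$\|\nabla f(x)\|^2\le C(f(x)-f^*),\tag{2.2}$$
$$\|\nabla f(R_x(s))-\nabla f(x)-A_zs\|\le C\eta\,(\|s\|+\|\nabla f(x)\|),\tag{2.3}$$
$$|\mathrm Df_{R_x}(s)s-\mathrm Df(x)s-g_z(A_zs,s)|\le C\eta\,(\|s\|+\|\nabla f(x)\|)\|s\| .\tag{2.4}$$
*If $z$ is a minimizer, then*
$$\|\nabla f(x)-A_z(x-z)\|\le C|x-z|_0\|x-z\|,\qquad \operatorname{spec}A_z\subset\{0\}\cup[\mu,2M].\tag{2.5}$$

*Proof.* By Lemma 2.1 we may assume that $L_x$, $L_x^{-1}$, and $\mathrm Df'(x)$, as operators between $H^{\sigma}$ and $H^{-\sigma}$, are bounded and Lipschitz in $x\in U$. Taylor expansion of $f(x-t\nabla f(x))\ge f^*$ for a small fixed $t$ gives (2.2) on a smaller ball.

For $x_+=R_x(s)$, (A5) yields $|x_+-x|_0\le C|s|_0$ and $\|x_+-x-s\|\le C|s|_0\|s\|$. Therefore
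$$\|f'(x_+)-f'(x)-\mathrm Df'(z)s\|_{H^{-\sigma}}\le C\eta\|s\| .$$
Together with the Lipschitz continuity of $L_x^{-1}$ and with (A5), this implies (2.3) and (2.4).

The first part of (2.5) is Taylor's formula with $f'(z)=0$. Expanding (A4) at $z+tv$ gives $0\le\mu\,g_z(A_zv,v)\le\|A_zv\|_z^2$, as in the finite-dimensional case [15]. This excludes negative spectrum and spectrum in $(0,\mu)$. The upper bound $2M$ holds by continuity. ∎

**REMARK 2.3.** Suppose that the Levi-Civita connection has a Christoffel map $\mathcal C_x:H^r\times H^r\to H^r$ that is bounded and smooth in $x$. Then the exponential map and parallel transport satisfy (A5). Indeed, $S=L_x\mathcal C_x(s,\cdot)$ has the transpose $\mathrm D_xL_x[s]-S$, so the proof of Lemma 2.1 gives $\|\mathcal C_x(s,v)\|\le C|s|_0\|v\|$. The estimates in (A5) follow by Gronwall's inequality. Smoothness and equivariance follow from smooth dependence and uniqueness for ordinary differential equations.

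## 3. Iterative minimization in a weak metric.

Throughout this section (A1)–(A5) hold. Fix $0<c_1<c_2<1$ and a maximal step length $\bar\alpha$, which may be arbitrarily large. The Wolfe conditions are
$$f_{R_x}(\alpha p)\le f(x)+c_1\alpha\,\mathrm Df(x)p,\qquad \mathrm Df_{R_x}(\alpha p)p\ge c_2\,\mathrm Df(x)p .\tag{3.1}$$
Their strong form requires in addition $\mathrm Df_{R_x}(\alpha p)p\le-c_2\mathrm Df(x)p$.

**ALGORITHM 3.1** (Linesearch on embeddings). *Given $x_0$, repeat for $k=0,1,\dots$:*

1. *Compute $G_k=\nabla f(x_k)$ and choose a descent direction $p_k$.*
2. *Choose any $\alpha_k\in(0,\bar\alpha]$ satisfying (3.1).*
3. *Set $s_k=\alpha_kp_k$, $x_{k+1}=R_{x_k}(s_k)$, and $T_k=T_{x_k,s_k}$.*

If $G_k=0$, the iteration terminates and we continue the sequence with zero steps. We abbreviate $T_{j,k}=T_{k-1}\cdots T_j$, with $T_{k,k}=\mathrm{id}$.

**DEFINITION 3.2.** *A method* converges with $m$ extra derivatives *if for all $B,\varepsilon>0$ there is $\delta>0$ with the following property. Whenever $|x_0|_m\le B$ and $\|x_0-x^*\|\le\delta$, and however the step lengths are chosen:*

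*(i) a strong Wolfe step in $(0,\bar\alpha]$ exists in every iteration, and $|x_k-x^*|_1\le\varepsilon$ for all $k$;*

*(ii) $x_k$ converges R-linearly in $H^{r+1}$ to a minimizer $x_\infty$;*

*(iii) if $x_0$ is smooth, then so are all $x_k$ and $x_\infty$, and for every $l$*
$$\limsup_{k\to\infty}|x_k-x_\infty|_l^{1/k}=\limsup_{k\to\infty}\|x_k-x_\infty\|^{1/k}<1 .\tag{3.2}$$

In particular, the admissible initial points include a neighborhood of $x^*$ in $H^{r+m}$.

The essential feature of the next estimate is that its leading constants do not depend on $m$.

**LEMMA 3.3** (Growth of high norms). *Let $F$ be a smooth equivariant map from an open set $W\subset(H^r)^p$ to $H^r$. Let $\mathcal K\subset W$ be a product of closed balls of $H^{r+1}$, on which the partial derivatives satisfy $|\mathrm D_jF(w)v|_0\le a_j|v|_0$. Then $\partial_iF(w)=\mathrm DF(w)\partial_iw$ on $\mathcal K$. For all $m\ge2$ and $\eta>0$ there is $C_{m,\eta}$ such that*
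$$|F(w)|_m\le\sum_{j=1}^p(a_j+\eta)|w_j|_m+C_{m,\eta}\qquad\text{for }w\in\mathcal K\cap(H^{r+m})^p .$$

*Proof.* Let $\chi_t$ be the flow of $\partial=\partial_i$. For $w\in (H^{r+m})^p$ with $m\geq1$, the curve $t\mapsto w\circ\chi_t$ is $C^m$ in $(H^r)^p$. Hence $F(w)\circ\chi_t=F(w\circ\chi_t)$ is $C^m$ in $H^r$ near $t=0$. Its $m$th derivative at zero is the distribution $\partial^mF(w)$, which therefore lies in $H^r$.

By the chain rule, $\partial^mF(w)-\mathrm DF(w)\partial^mw$ is a finite sum of terms
$$\mathrm D^hF(w)[\partial^{m_1}w,\dots,\partial^{m_h}w],\qquad h\ge2,\quad m_1,\dots,m_h\ge1,\quad m_1+\dots+m_h=m .$$
For $m=1$ the sum is empty. Let $m\ge2$. The set $\mathcal K$ is compact in $(H^r)^p$, so $F$ and each $\mathrm D^hF$ are bounded on it. Since $|w|_1$ is bounded on $\mathcal K$, interpolation gives
$$|\partial^{l}w|_0\le C|w|_m^{(l-1)/(m-1)}\qquad(1\le l\le m).$$
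Each term is thus at most $C|w|_m^{(m-h)/(m-1)}$. The exponent is less than one, and Young's inequality concludes the proof. ∎

Let $\Lambda,\Lambda'\ge1$. We call $p_k$ *regular* if
$$\|p_k\|_{x_k}\le\Lambda\|G_k\|_{x_k},\qquad-\mathrm Df(x_k)p_k\ge\Lambda^{-1}\|G_k\|_{x_k}^2,\tag{3.3}$$
and if there are real coefficients with
$$p_k=\sum_{j\le k}a_{j}T_{j,k}G_j+\sum_{j<k}b_{j}T_{j,k}s_j,\qquad\sum_j|a_j|+\sum_j|b_j|\le\Lambda' .\tag{3.4}$$
The direction $-G_k$ is always regular. Condition (3.3) permits the classical linesearch estimates, as long as the strong norms remain small.

**LEMMA 3.4** (Decay of the weak norm). *Let $\bar\alpha\ge\Lambda/(c_1\mu)$. There are $\varepsilon_0,\underline\alpha,c,C>0$ and $\rho\in(0,1)$, all independent of $\Lambda'$, with the following property. Suppose that (3.3) holds, $|x_k-x^*|_0\le\varepsilon_0$, and $\bar\alpha|p_k|_0\le\varepsilon_0$. Then a strong Wolfe step exists in $(0,\bar\alpha]$. Every Wolfe step in this interval satisfies $\alpha_k\ge\underline\alpha$ and*
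$$f(x_{k+1})-f^*\le e^{-2c_1\mu\alpha_k/\Lambda}(f(x_k)-f^*),\tag{3.5}$$
$$c\|G_k\|\le\|s_k\|\le C\|G_k\|,\qquad g_z(A_zs_k,s_k)\ge c\|s_k\|^2\quad\text{if }|z-x^*|_0\le\varepsilon_0 .\tag{3.6}$$
*If the hypotheses hold in steps $j,\dots,k-1$, then*
$$\|G_k\|\le C\rho^{k-j}\|G_j\| .\tag{3.7}$$

*Proof.* For small $\varepsilon_0$ the whole search path lies in $U$. By (A4) and (3.3), the first Wolfe condition implies
$$f_{R_{x_k}}(\alpha p_k)-f^*\le(1-2c_1\mu\alpha/\Lambda)(f(x_k)-f^*).$$
This gives (3.5). It also shows that the first Wolfe condition fails at $\bar\alpha$, since $f\geq f^*$ on $U$. The mean value argument of [14, Lem. 3.1] then provides a strong Wolfe step.

For small $\varepsilon_0$, the second Wolfe condition and (2.4) yield
$$g_z(A_zs_k,s_k)\ge\frac{1-c_2}{2\Lambda}\,\alpha_k\|G_k\|_{x_k}^2 .$$
The left-hand side is at most $C\alpha_k^2\|G_k\|^2$, so $\alpha_k$ is bounded below. With (3.3) and $\alpha_k\le\bar\alpha$ we obtain (3.6). Finally, (3.5), (2.2), and (A4) give (3.7) with $\rho=e^{-c_1\mu\underline\alpha/\Lambda}$. ∎

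**THEOREM 3.5** (Convergence for regular directions). *Let $\bar\alpha\ge\Lambda/(c_1\mu)$. There are $m\ge2$ and $q\in(0,1)$ such that Algorithm 3.1 with arbitrary regular directions converges with $m$ extra derivatives. Moreover, $\delta$ can be chosen so that Lemma 3.4 applies in every step and*
$$|s_k|_1\le\varepsilon q^k,\qquad C^{-1}\|G_k\|\le\|x_k-x_\infty\|\le C\|G_k\| .\tag{3.8}$$

*Proof. Choice of constants.* Take $\varepsilon_1>0$ so small that $\nabla f(x)$, $R_x(s)$, and $T_{x,s}v$ are defined and smooth near the set where
$$|x-x^*|_1,\ |s|_1,\ |v|_1\le\varepsilon_1 .$$
Let $a$ bound their first partial derivatives on this set, in the norm $|\cdot|_0$. On the same set,
$$|\nabla f(x)|_1\le C|x-x^*|_1,\qquad|R_x(s)-x|_1\le C|s|_1,\qquad|T_{x,s}v-v|_1\le C|s|_1|v|_1 .\tag{3.9}$$
These bounds follow from $\partial_iF(w)=\mathrm DF(w)\partial_iw$ and the identities $\nabla f(x^*)=0$, $R_x(0)=x$, and $T_{x,0}=\mathrm{id}$.

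Set $N=3(a+1)^2(1+\bar\alpha\Lambda')$. Choose $m$ so large that
$$q:=\rho^{1-\theta}N^\theta<1,\qquad\theta=\frac{n+1}{n+m}.$$

*Induction.* We prove $|s_k|_1\le\varepsilon'q^k$ for a small $\varepsilon'\le\varepsilon$. By (2.1), a small $\delta$ ensures $|x_0-x^*|_1\le\varepsilon'$. Suppose the claim holds for all indices below $k$.

By (3.9), the vectors $x_j-x^*$ for $j\le k$, and all gradients and steps transported up to time $k$, have $|\cdot|_1$-norm at most $C\varepsilon'$. By (3.4) the same is true of $\bar\alpha p_k$. The constant is independent of $k$. Fix $\varepsilon'$ with $C\varepsilon'\le\min\{\varepsilon,\varepsilon_0,\varepsilon_1\}$. Then Lemmas 3.3 and 3.4 apply up to and including step $k$.

Let $u_k$ be the maximum of $|x_k|_m$ and of $|T_{j,k}G_j|_m$ and $|T_{j,k}s_j|_m$ for $j<k$. Lemma 3.3 with $\eta=1$ and (3.4) give
$$|G_k|_m\le(a+1)u_k+C_m,\qquad|s_k|_m\le\bar\alpha\Lambda'\big((a+1)u_k+C_m\big),$$
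$$u_{k+1}\le3(a+1)\max\{u_k,|G_k|_m,|s_k|_m\}+C_m\le Nu_k+C_m' .$$
The same inequalities hold at earlier indices. Hence
$$|x_k|_m+|s_k|_m\le C_{m,B}N^k .\tag{3.10}$$
On the other hand, $\|s_k\|\le C\delta\rho^k$ by (2.5), (3.6), and (3.7). Now (2.1) gives $|s_k|_1\le C_{m,B}\delta^{1-\theta}q^k$. This closes the induction for a small $\delta$ independent of $k$.

*Convergence.* By (3.9), $x_k$ converges R-linearly in $H^{r+1}$. By (3.5), the limit is a minimizer. We have
$$\|x_k-x_\infty\|\le C\sum_{j\ge k}\|s_j\|\le C\|G_k\|,$$
and the reverse inequality follows from (2.5).

If $x_0$ is smooth, (3.10) holds for every order $m'\geq 2$, with the same $N$. For $m'>l$ we obtain
$$|x_{k+1}-x_k|_l\le C_{m'}\|x_k-x_\infty\|^{1-\theta'}N^{k\theta'},\qquad\theta'=\frac{n+l}{n+m'} .$$
Take $k$th roots and the upper limit in $k$, and then let $m'\to\infty$. Summing the increments proves "$\le$" in (3.2). The opposite inequality is immediate. ∎

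For steepest descent, both the growth of high norms and the decay of the weak norm can be measured by the sum of the step lengths. This makes $m$ explicit.

**THEOREM 3.6** (Convergence of steepest descent). *Let $p_k=-G_k$ and $\bar\alpha\ge1/(c_1\mu)$. The method converges with $m$ extra derivatives for every integer*
$$m>1+\frac{(n+1)\kappa}{c_1}.$$

*Proof.* Use Lemma 3.4 with $\Lambda=1$. Choose $M'>M$ with $(m-1)c_1\mu>(n+1)M'$, and then $\eta>0$ with $M+3\eta+2\eta/\underline\alpha\le M'$.

We first adapt the norm $|\cdot|_0$. Let $A=A_{x^*}$ and let $\chi_t$ be the flow of $\partial_i$. Differentiate
$$(Av)\circ\chi_t=A_{x^*\circ\chi_t}(v\circ\chi_t)$$
$n$ times in $H^\sigma$, using Lemma 2.1 and the smoothness of $x^*$. This gives
$$\sum_i\|\partial_i^nAv\|\le M\sum_i\|\partial_i^nv\|+C\|v\|_{H^{r-1}}\le(M+\eta)\sum_i\|\partial_i^nv\|+C_\eta\|v\| .$$
Thus the norm $|v|_0=\sum_i\|\partial_i^nv\|+\eta^{-1}C_\eta\|v\|$ satisfies $|Av|_0\le(M+\eta)|v|_0$. Changing the norm affects $\varepsilon_0$ but not $\underline\alpha$.

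Now repeat the proof of Theorem 3.5. Since $\mathrm D(\nabla f)(x^*)=A$, we can choose $\varepsilon_1$ so that $\mathrm D(\nabla f)$ is bounded by $M+2\eta$ and both partial derivatives of $R$ are bounded by $1+\eta$. Lemma 3.3 yields
$$|x_{k+1}|_m\le(1+2\eta)\big(1+\alpha_k(M+3\eta)\big)|x_k|_m+C\le e^{M'\alpha_k}|x_k|_m+C .$$
Put $t_k=\sum_{j<k}\alpha_j\ge k\underline\alpha$. Then $|x_k|_m+|s_k|_m\le Ce^{M't_k}$, while (3.5) gives $\|s_k\|\le C\delta e^{-c_1\mu t_k}$. By (2.1),
$$|s_k|_1\le C\delta^{1-\theta}e^{-\zeta t_k},\qquad\zeta=\frac{(m-1)c_1\mu-(n+1)M'}{n+m}>0 .$$
The induction closes with $q=e^{-\zeta\underline\alpha}$, and the rest of the proof is unchanged. ∎

### 3.1. BFGS quasi-Newton scheme.

For an inner product $\langle\cdot,\cdot\rangle$, write $(v\otimes w)u=\langle w,u\rangle v$. The inverse BFGS update with a pair $(s,y)$, where $\langle s,y\rangle>0$, is
$$H\mapsto J^*HJ+S,\qquad J=\mathrm{id}-\frac{y\otimes s}{\langle s,y\rangle},\qquad S=\frac{s\otimes s}{\langle s,y\rangle}.\tag{3.11}$$
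In iteration $k$ the stored pairs are
$$s_{j,k}=T_{j,k}s_j,\qquad y_{j,k}=T_{j+1,k}G_{j+1}-T_{j,k}G_j\qquad(j<k).$$
Let $H_{0,k}=\mathrm{id}$, and obtain $H_{j+1,k}$ from $H_{j,k}$ by (3.11) with the pair $(s_{j,k},y_{j,k})$ and the inner product $g_{x_k}$. The *BFGS direction* is
$$p_k=-H_{k,k}G_k .$$

This is the two-loop recursion with full memory, evaluated in the current metric. For isometric transports it coincides with the recursion [16, (3.7)], started from the identity and using the gradient difference $T_k^*G_{k+1}-G_k$. We use no damping, restarts, or skipped updates. Put
$$\beta_-=\min\{1,\mu\},\qquad\beta_+=\max\{1,2M\},\qquad\lambda=2\beta_+/\beta_- .$$

**THEOREM 3.7** (Convergence of BFGS). *Let $\bar\alpha\ge2\lambda/(c_1\mu)$. There is $m$ such that Algorithm 3.1 with BFGS directions converges with $m$ extra derivatives. In particular, all updates are well defined.*

**THEOREM 3.8** (Convergence rate of BFGS). *Consider a nonterminating run as in Theorem 3.7. Assume that $c_1<\frac12$, that $\alpha_k=1$ whenever this step satisfies the strong Wolfe conditions, and that $A_{x_\infty}^2-A_{x_\infty}$ is compact on $H^\sigma$. Then $\alpha_k=1$ for all large $k$, and*
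$$\lim_{k\to\infty}\frac{\|x_{k+1}-x_\infty\|}{\|x_k-x_\infty\|}=0 .$$
*If $x_0$ is smooth, then also $\|x_k-x_\infty\|_{C^l}^{1/k}\to0$ for every $l$.*

Both proofs are given in Appendix A. The compactness hypothesis says that, away from its kernel, the Hessian agrees with the metric up to a compact operator.

**REMARK 3.9.** The trace and determinant argument of [16] requires a coercive Hessian and is not available here. What replaces it on the kernel is the following observation. The update of $H^{-1}$ consists of rank-one terms formed from $y$ and from $H^{-1}s$, and the latter is a multiple of the gradient. Both vectors are almost orthogonal to the kernel. Hence the updates barely change $H^{-1}$ there.

### 3.2. Fletcher–Reeves and limited memory schemes.

Theorem 3.5 also covers two methods with short memory. The second uses a safeguard in the spirit of Li and Fukushima [13].

**COROLLARY 3.10.** *Fix $K\ge1$, $\gamma\in(0,1)$, and a sufficiently large $\bar\alpha$. Each of the following methods converges with finitely many extra derivatives.*

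*(a) The Fletcher–Reeves method*
$$p_k=-G_k+\frac{\|G_k\|_{x_k}^2}{\|G_{k-1}\|_{x_{k-1}}^2}\,T_{k-1}p_{k-1},$$
*restarted with $p_k=-G_k$ at the multiples of $K$, with strong Wolfe steps, $c_2<\frac12$, and $T_{x,s}s=\mathrm DR_x(s)s$.*

*(b) Limited memory BFGS, with an initial operator $\gamma_k\,\mathrm{id}$, $\gamma_k\in[\gamma,1/\gamma]$, using those of the last $K$ pairs that satisfy*
$$\langle s,y\rangle\ge\gamma\max\{\langle s,s\rangle,\langle y,y\rangle\}>0\tag{3.12}$$
*in the current metric.*

*Proof.* We verify regularity inductively. By monotonicity of $f(x_k)$, (2.2), and (A4), we have $\|G_k\|\le C\|G_j\|$ for $j\le k$, with $C$ independent of $\Lambda$ and $\Lambda'$. For small $\varepsilon$, (A5) and (3.8) give $\|T_{j,k}\|\le2$.

In (a),
$$p_k=-\sum_j\frac{\|G_k\|_{x_k}^2}{\|G_j\|_{x_j}^{2}}\,T_{j,k}G_j,$$
with at most $K$ terms. This gives (3.4) and the first part of (3.3). The second part is the bound $-\mathrm Df(x_k)p_k\ge\frac{1-2c_2}{1-c_2}\|G_k\|_{x_k}^2$ of [16, Lem. 3.21], whose proof uses only the recursion and the strong Wolfe conditions.

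In (b), at most $K$ updates satisfying (3.12) are performed. All intermediate operators and their inverses are therefore bounded in terms of $K$ and $\gamma$, which gives (3.3). Lemma A.1(ii), (3.6), and (3.7) then give (3.4). ∎

## 4. Examples.

We first reduce (A4) to the customary second order condition. Let $v^\perp$ be the component of $v$ normal to $\Gamma$. We call $x^*$ *strictly stable* if $\mathrm Df(x^*)=0$ and, for some $c>0$,
$$\mathrm D^2f(x^*)(v,v)\ge c\|v^\perp\|^2\qquad\text{for all }v\in H^r .$$

**PROPOSITION 4.1.** *Assume (A1)–(A3), and let $x^*$ be strictly stable. Then $\mu_*=\inf(\operatorname{spec}A_{x^*}\setminus\{0\})$ is positive. For each $\mu\in(0,\mu_*)$, (A4) holds on a sufficiently small ball, and all minimizers $z$ in that ball parametrize $\Gamma$. If $A_{x^*}^2-A_{x^*}$ is compact, then so is $A_z^2-A_z$.*

*Proof.* Let $\pi$ be the nearest point projection onto $\Gamma$. For $x$ near $x^*$ put $z=\pi\circ x$ and $e=x-z$. The map $x\mapsto z$ is continuous in $H^r$, and $z$ is a reparametrization of $x^*$ when $x$ is smooth. By (A3) and density, $f(z)=f^*$ and $f'(z)=0$.

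The field $e$ is normal to $\Gamma$ along $z$. Since $H^r$ functions are multipliers of $H^\sigma$, we have $\|e-e^\perp\|=o(\|e\|)$ as $x\to x^*$ in $H^r$. With $A=A_{x^*}$, strict stability and Lemma 2.1 give
$$g_{x^*}(Ae,e)\ge\tfrac c2\|e\|^2,\qquad f(x)-f^*=\tfrac12g_{x^*}(Ae,e)+o(\|e\|^2),\qquad\nabla f(x)=Ae+o(\|e\|).$$
In particular $\|Ae\|\ge\frac c2\|e\|$. So (A4) holds for some $\mu$, and $\mu_*>0$ by (2.5). The inequality $\|Ae\|^2\ge\mu_*g_{x^*}(Ae,e)$ now gives (A4) for every $\mu<\mu_*$.

A minimizer has $e=0$, so it is an $H^r$ limit of reparametrizations $x^*\circ\chi$. The operators $A_{x^*\circ\chi}$ are conjugate to $A$, and compactness passes to the limit in the operator norm. ∎

For a hypersurface with unit normal $\nu$, compactness can be read off from symbols. Suppose that $L_{x^*}$ and $\mathrm Df'(x^*)$ are classical pseudodifferential operators of order $2\sigma$ with the respective principal symbols
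$$b\,\mathrm{id}\qquad\text{and}\qquad b\,\nu\nu^{\mathsf T},\qquad b>0.\tag{4.1}$$
Then $A_{x^*}$ has the principal symbol $\nu\nu^{\mathsf T}$, which is a projection. Hence $A_{x^*}^2-A_{x^*}$ has order $-1$ and is compact.

### 4.1. The role of the initial regularity.

The linear dependence on $\kappa$ in Theorem 3.6 cannot be improved. In the following example, a slowly decaying error determines the step lengths. These steps amplify a narrow bump that is too small in the weak norm for the linesearch to notice.

**THEOREM 4.2** (Necessity of extra derivatives). *Let $c_1<\frac12$, let $m\ge0$ be an integer, and let $\kappa_*\ge18m+9$. There are $f,g,R,T$ on an open set of closed curves in $\mathbb R^4$ that satisfy (A1)–(A5), with $\sigma=n=1$, near a strictly stable $x^*$ with $\|A_{x^*}\|/\mu_*=\kappa_*$, and that have the following property.*

*Every $H^{r+m}$ neighborhood of $x^*$ contains a smooth $x_0$ such that, for some $K$, the first $K$ steepest descent steps with $\alpha_k=1$ satisfy the strong Wolfe conditions and lead to $f(x_K)<f^*$. Every descending continuation stays outside a fixed $C^1$ neighborhood of the optimal shape.*

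For the same problem, any number of extra derivatives greater than $1+2\kappa_*/c_1$ suffices, by Theorem 3.6 and Proposition 4.1.

*Proof. The problem.* Identify $(\mathbb R/\mathbb Z)\times\mathbb R^3$ with an open subset of $\mathbb R^4$ through
$$(\varphi,u)\mapsto(e^{u^{(1)}}\cos2\pi\varphi,\ e^{u^{(1)}}\sin2\pi\varphi,\ u^{(2)},\ u^{(3)}).$$
Consider $H^2$ curves $x=(\varphi,u)$ with parameter $\vartheta\in\mathbb R/\mathbb Z$, where $\varphi$ has degree one and $\varphi'>0$. Let $x^*=(\vartheta,0)$. In these coordinates take $R_x(s)=x+s$ and $T=\mathrm{id}$. With the slope $w=u'/\varphi'$, define
$$f(x)=\int F(w)\varphi'\,\mathrm d\vartheta+\frac12\Big|\int u\varphi'\,\mathrm d\vartheta\Big|^2,\qquad g_x(v,v)=\int\frac{|v'|^2}{\varphi'}\,\mathrm d\vartheta+\Big|\int v\varphi'\,\mathrm d\vartheta\Big|^2 .$$
Set $\varrho=1-3/\kappa_*$ and $\Sigma=\operatorname{diag}(1-\varrho,1+\varrho,3)$. For a small $\eta>0$, choose a smooth even function $F$ with
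$$F(w)=\tfrac12w\cdot\Sigma w\quad\text{for }|w|\le\eta,\qquad F(w)=-\frac2{1-\varrho^2}\quad\text{for }\tfrac54\eta\le|w|\le2\eta .$$

Since $H^1$ is an algebra, (A1) and (A2) hold with $r=2$. Conditions (A3) and (A5) are clear, and all four are preserved by the pointwise change of coordinates. The Hessian at $x^*$ is $\int v_u'\cdot\Sigma v_u'\,\mathrm d\vartheta+|\int v_u\,\mathrm d\vartheta|^2$. Thus $x^*$ is strictly stable, and
$$\operatorname{spec}A_{x^*}=\{0,\,1-\varrho,\,1,\,1+\varrho,\,3\}.$$
Moreover, $f\ge f^*=0$ on the $C^1$ neighborhood $\{\sup|w|<\eta\}$.

*Unit steps.* We use curves with $\varphi(\vartheta+\frac12)=\varphi(\vartheta)+\frac12$ and $u(\vartheta+\frac12)=-u(\vartheta)$. For these, $\int u\varphi'\,\mathrm d\vartheta=0$ and
$$\mathrm Df(x)v=\int\nabla F(w)\cdot v_u'+\big(F(w)-w\cdot\nabla F(w)\big)v_\varphi'\,\mathrm d\vartheta .\tag{4.2}$$
If $|w|\le\eta$, the gradient $G$ is determined by
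$$G_u'=\Sigma u',\qquad G_\varphi'=(f(x)-F(w))\varphi',\qquad\int G\varphi'\,\mathrm d\vartheta=0 .$$
A unit step therefore preserves the symmetry, and
$$u_{k+1}'=\operatorname{diag}(\varrho,-\varrho,-2)\,u_k',\qquad\varphi_{k+1}'=\big(1+F(w_k)-f(x_k)\big)\varphi_k' .\tag{4.3}$$

*The initial curve.* Let $0<\epsilon\le\eta^2$ and $K\in\mathbb N$, and put $e_k=\epsilon^2\varrho^{2k}$ and $\ell=e_K$. For a small $\tau\in(0,1)$, fix a smooth $b_0:\mathbb R\to[0,1]$ that equals one on $[0,\frac12]$ and is supported in an interval of length $(1+\tau)/2$. Let $b$ be the periodization of $b_0(\vartheta/\ell)-b_0((\vartheta-\frac12)/\ell)$. Then $|b|=1$ on two plateaus of total length $\ell$, and the rest of its support has length at most $\tau\ell$.

With $a(\vartheta)=\sqrt2\cos2\pi\vartheta$, take $\varphi_0=\vartheta$ and the mean-free $u_0$ given by the case $k=0$ of
$$u_k'=\Big(\frac{\epsilon\varrho^k}{1-\varrho}\,a,\ \frac{\epsilon(-\varrho)^k}{1+\varrho}\,a,\ \tfrac32\eta(-2)^{k-K}b\Big).\tag{4.4}$$
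Below, the constants in $O(\cdot)$ depend only on $\varrho$.

The functions (4.4) satisfy $\sum_{k<K}\sup|u_k'|^2=O(\eta^2)$. For small $\eta$, induction in (4.3) shows that (4.4) describes the iterates for $k\le K$, that $\varphi_k'=1+O(\eta^2)$, and that $|w_k|\le\eta$ for $k<K$. Furthermore, $|w_K|\le2\eta$ everywhere, $|w_K|\le\eta$ outside the support of $b$, and $|w_K|\ge\frac54\eta$ on the plateaus.

*The Wolfe conditions.* For $k<K$, the bump contributes $O(\eta^2\ell)$ to the quadratic integrals, and $\ell\le e_k$. Hence
$$f(x_k)=\frac{e_k}{1-\varrho^2}+O(\eta^2e_k),\qquad\|G_k\|_{x_k}^2=2e_k+O(\eta^2e_k).$$
The contributions of the first two components to $\Sigma u_{k+1}'\cdot\Sigma u_k'$ cancel pointwise. Also, the $\varphi$-component of $G_k'$ is $O(\eta^2)$. Using (4.2), we obtain for $k+1<K$
$$f(x_{k+1})-f(x_k)\le-e_k+O(\eta^2e_k),\qquad\mathrm Df(x_{k+1})G_k=O(\eta^2e_k).\tag{4.5}$$

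In the last step the same estimates apply outside the support of $b$. On the plateaus, $\nabla F(w_K)=0$ and $F(w_K)=-2/(1-\varrho^2)$. On the remaining set the integrands are bounded in terms of $F$, so its contribution is at most $\eta^2\ell$ once $\tau$ is small. Thus (4.5) also holds for $k+1=K$, and
$$f(x_K)\le\frac{e_K-2\ell}{1-\varrho^2}+O(\eta^2e_K)<0 .$$
Since $c_1<\frac12$, (4.5) implies the strong Wolfe conditions for small $\eta$. The choices of $\eta$, $F$, and $\tau$ do not depend on $\epsilon$ or $K$.

*Size of the initial error.* By scaling,
$$\|u_0\|_{H^{2+m}}\le C\epsilon+C2^{-K}\ell^{-(2m+1)/2}=C\epsilon+C\epsilon^{-(2m+1)}\big(2\varrho^{2m+1}\big)^{-K}.$$
Bernoulli's inequality gives $\varrho^{2m+1}\ge1-3(2m+1)/\kappa_*\ge\frac23$. Choosing first $\epsilon$ small and then $K$ large makes the norm arbitrarily small. ∎

### 4.2. Elliptic shape optimization with a Steklov–Poincaré metric.

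Let $\Gamma=\partial\Omega$ for a bounded smooth domain $\Omega\subset\mathbb R^d$, $d\ge2$, and let $\Omega_x$ be the domain bounded by $x(\Gamma)$. For smooth functions $j(y,u,\xi)$ and $h(y)$ consider
$$f(x)=\int_{\Omega_x}j(y,u,\nabla u)\,\mathrm dy,\qquad-\Delta u=h\ \text{ in }\Omega_x,\qquad u=0\ \text{ on }\partial\Omega_x .\tag{4.6}$$
For a smooth weight $\beta>0$ on $\mathbb R^d$, we use a metric of the type introduced in [18],
$$g_x(v,v)=\min\Big\{\int_{\Omega_x}\beta\,(|\nabla w|^2+|w|^2)\,\mathrm dy:\ w\in H^1(\Omega_x;\mathbb R^d),\ w\circ x=v\Big\}.\tag{4.7}$$
The gradient is the trace of the usual $H^1(\Omega_x)$ representative of the shape derivative. We take $R_x(s)=x+s$ and $T=\mathrm{id}$.

**COROLLARY 4.3.** *Let $\sigma=\frac12$ and $n>1+\frac d2$. At every smooth strictly stable shape of (4.6), Theorems 3.6 and 3.7 and Corollary 3.10 apply with the metric (4.7). For the free boundary functional*
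$$j=\tfrac12|\nabla u|^2-hu+\tfrac12Q(y)^2,\qquad Q>0\text{ smooth},$$
*and the weight $\beta=Q^2$, the compactness hypothesis of Theorem 3.8 holds as well.*

*Proof.* Let $\mathcal E:H^{n+1/2}(\Gamma)\to H^{n+1}(\Omega)$ be a bounded extension operator, and put $\Phi=\mathrm{id}+\mathcal E(x-x^*)$. The pulled-back state $u\circ\Phi$ solves a Dirichlet problem on $\Omega$ with the coefficient matrix
$$\det(\mathrm D\Phi)\,\mathrm D\Phi^{-1}\mathrm D\Phi^{-\mathsf T}.$$
This matrix depends smoothly on $x$ in the algebra $H^n(\Omega)$. The resulting operator from $H^{n+1}\cap H_0^1$ to $H^{n-1}$ is smooth in $x$ and invertible at $x^*$. Hence $x\mapsto u\circ\Phi\in H^{n+1}(\Omega)$ is smooth. The same holds for the adjoint state, defined by $-\Delta p=j_u-\operatorname{div}j_\xi$ with zero boundary values.

Hadamard's formula [10, Ch. 5] gives
$$f'(x)=(\psi\circ\Phi)\operatorname{cof}(\mathrm D\Phi)\,\nu\big|_\Gamma,\qquad\psi=j-\nabla u\cdot(j_\xi-\nabla p).$$
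By the trace theorem this is smooth with values in $H^{n-1/2}=H^{r-1}$, which is (A1).

The operator $L_x$ is the pulled-back Dirichlet-to-Neumann map of $-\operatorname{div}(\beta\nabla\cdot)+\beta$. By the same argument it is smooth in $x$ as an operator from $H^r$ to $H^{r-1}$. It is invertible at $x^*$ by regularity for the Neumann problem, which gives (A2). Condition (A3) is clear, and Proposition 4.1 supplies (A4).

For the free boundary functional, $p=0$ and $\psi=\frac12(Q^2-|\nabla u|^2)$. At a critical shape, therefore, $|\partial_\nu u|=Q$. Write $v_\nu=v\cdot\nu$. The shape derivative of $u$ is harmonic with boundary values $-v_\nu\partial_\nu u$. Let $\mathcal D$ be the Dirichlet-to-Neumann map of the Laplacian and $\mathcal H=\operatorname{div}_\Gamma\nu$. Differentiating $\psi$ and using $\partial_\nu^2u=-h-\mathcal H\partial_\nu u$ gives
$$\mathrm Df'(x^*)v=\Big[\partial_\nu u\;\mathcal D(v_\nu\partial_\nu u)+\big(Q\partial_\nu Q+h\,\partial_\nu u+\mathcal HQ^2\big)v_\nu\Big]\nu .\tag{4.8}$$
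Since $\mathcal D$ has the principal symbol $|\xi|$, condition (4.1) holds with $b=Q^2|\xi|$. ∎

The weight $Q^2$ is part of the data, so this metric requires no knowledge of the solution. Formula (4.8) also shows that a smooth critical shape is automatically strictly stable if $Q$ is constant, $h$ vanishes on $\Gamma$, and $\mathcal H>0$.

### 4.3. Segmentation with the $H^1$ metric.

For a smooth image and fixed gray values, the Chan–Vese energy has, up to constants, the form
$$f(x)=\int_{\Omega_x}h\,\mathrm dy+\operatorname{area}(x(\Gamma))\tag{4.9}$$
with smooth $h$. A version for planar curves is treated numerically in [16, Sec. 4.2]. We allow any $d\ge2$. We use $R_x(s)=x+s$, $T=\mathrm{id}$, and
$$g_x(v,v)=\int_\Gamma\big(|\nabla^xv|^2+|v|^2\big)\,\mathrm dS_x,$$
where the gradient $\nabla^x$, its norm, and $\mathrm dS_x$ are induced by $x$.

**COROLLARY 4.4.** *Let $\sigma=1$ and $n>\frac{d-1}2$. At every smooth strictly stable shape of (4.9), assumptions (A1)–(A5) and the compactness hypothesis of Theorem 3.8 hold. With the step rule of that theorem, BFGS therefore terminates or converges R-superlinearly in every $C^l$ norm, from every sufficiently close smooth initial shape.*

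*Proof.* Let $\mathcal J_x=\mathrm dS_x/\mathrm dS_{x^*}$. Then
$$L_x=\mathcal J_x(1-\Delta_x),\qquad f'(x)=\mathcal J_x\big((h\circ x)\nu_x-\Delta_xx\big).$$
The operator $\mathcal J_x\Delta_x$ has divergence form. Its coefficients, like $\mathcal J_x$ and $\nu_x$, are smooth functions of the first derivatives of $x$, which lie in the algebra $H^{r-1}$. Since $L_{x^*}$ is invertible, (A1) and (A2) follow. Conditions (A3) and (A5) are clear, and Proposition 4.1 gives (A4).

At a critical shape with second fundamental form $\mathrm{II}$, the second variation formula reads
$$\mathrm Df'(x^*)v=\big(-\Delta_\Gamma v_\nu+(\partial_\nu h-|\mathrm{II}|^2)v_\nu\big)\nu .$$
Hence (4.1) holds with $b=|\xi|^2$. ∎

## 5. Conclusion.

Near a smooth strictly stable shape, steepest descent and BFGS converge in an invariant weak metric whose order matches that of the Hessian. BFGS converges superlinearly when the principal symbols match as well and unit steps are preferred. Reparametrization invariance causes the degeneracy of the Hessian, but it also supplies the estimate that keeps the shapes smooth. The cost is regularity of the initial shape. For steepest descent, the number of derivatives required grows linearly with the condition number in the worst case.

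All results are local and concern the undiscretized iteration. They do not cover ill-posed problems, metrics of higher order than the Hessian, or retractions that lose derivatives, such as displacement along the current normal. We have not determined the least number of extra derivatives needed by BFGS.

## Appendix A. Proofs for the BFGS scheme.

We begin with an algebraic lemma in an arbitrary Hilbert space.

**LEMMA A.1.** *Let $H_0=\beta\,\mathrm{id}$ and $H_{j+1}=J_j^*H_jJ_j+S_j$ for $j<k$, as in (3.11), with pairs $(s_j,y_j)$ satisfying (3.12). Assume $\lambda_0^{-1}\le H_j\le\lambda_0$ for $j\le k$. With constants depending only on $\gamma$ and $\lambda_0$:*

*(i) $\|J_i\cdots J_{l-1}\|\le\lambda_0$ for $i\le l\le k$.*

*(ii) $H_kv=\beta v+\sum_{j<k}(a_jy_j+b_js_j)$, where $|a_j|+|b_j|\le C\|v\|/\|s_j\|$.*

*(iii) Suppose that all $J_j$, $J_j^*$, and $S_j$ are replaced by arbitrary operators at distance at most $\tau$, where $k\tau\le1$. Then each $H_j$, $j\leq k$, changes by at most $C(1+k)^2\tau$.*

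*Proof.* For $Z=J_i\cdots J_{l-1}$ we have $H_l\ge Z^*H_iZ$, which gives (i).

Part (ii) is the two-loop recursion [14, Sec. 7.2]. Put $v_k=v$, $v_j=J_jv_{j+1}$, and $w_j=H_jv_j$. Then $\|v_j\|\le\lambda_0\|v\|$, $\|w_j\|\le\lambda_0^2\|v\|$, $w_0=\beta v_0$, and
$$v_j=v_{j+1}-\frac{\langle s_j,v_{j+1}\rangle}{\langle s_j,y_j\rangle}\,y_j,\qquad w_{j+1}=w_j+\frac{\langle s_j,v_{j+1}\rangle-\langle y_j,w_j\rangle}{\langle s_j,y_j\rangle}\,s_j .$$
The coefficients are bounded as claimed by (3.12).

For (iii), expand a product of consecutive perturbed factors. By (i), a term with $p$ perturbations has norm at most $\lambda_0^{p+1}\tau^p$. So the product changes by at most $\lambda_0((1+\lambda_0\tau)^k-1)\le Ck\tau$. The same holds for products of the $J_j^*$. Each $H_j$ is a sum of at most $k+1$ terms, each consisting of $H_0$ or one $S_i$ between two such products. ∎

**Proof of Theorem 3.7.** Set $\Lambda=2\lambda$. This fixes the constants of Lemma 3.4. The numbers $\gamma$ and $\Lambda'$ below will depend only on these constants and on the problem data. Theorem 3.5 then determines $m$ and $q$. Finally we take $\varepsilon$ small, and $\delta$ accordingly.

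We show by induction that every BFGS direction is well defined and regular. Suppose this holds for $p_0,\dots,p_{k-1}$, and let $G_k\ne0$.

*Step 1: a reference minimizer.* Continue the run from $x_k$ by steepest descent. All directions of this auxiliary run are regular, so by Theorem 3.5 it converges to a minimizer $z$.

We now work in the Hilbert space $(H^\sigma,g_z)$. Let $A=A_z$, let $P$ be the orthogonal projection onto $\ker A$, and let $\mathcal N=(\ker A)^\perp$. By (2.5), $\beta_-\le A\le\beta_+$ on $\mathcal N$. Put
$$\varepsilon_j=\varepsilon q^j,\qquad\omega_j=(1+j)^2\varepsilon_j .$$
The constants in $O(\cdot)$ are independent of $j$, $k$, $\varepsilon$, and the run. In particular $\sum_j\omega_j=O(\varepsilon)$.

By (3.8) and (A5), $|x_j-z|_0=O(\varepsilon_j)$. Also, $T_{j,\infty}=\lim_{i\to\infty}T_{j,i}$ exists in $\mathcal L(H^\sigma)$ and equals $\mathrm{id}+O(\varepsilon_j)$. For $j<k$ define
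$$\bar s_j=T_{j,\infty}s_j,\qquad\bar y_j=T_{j+1,\infty}G_{j+1}-T_{j,\infty}G_j .$$
From (2.3), (2.5), and (3.6)–(3.8) we obtain
$$\|\bar s_j-s_j\|+\|\bar y_j-A\bar s_j\|+\|PG_j\|=O(\varepsilon_j\|s_j\|).\tag{A.1}$$
For the last term we used $PA(x_j-z)=0$ and $\|x_j-z\|\le C\|s_j\|$.

By (3.6) and (A.1), for small $\varepsilon$ the pairs $(\bar s_j,\bar y_j)$ satisfy (3.12) with a constant $2\gamma$ that does not depend on $\Lambda'$, $q$, or $\varepsilon$. For $j<i\le k$ we have
$$(\bar s_j,\bar y_j)=(T_{i,\infty}s_{j,i},\,T_{i,\infty}y_{j,i}),\qquad g_{x_i}=g_z+O(\varepsilon_i).\tag{A.2}$$
Hence the stored pairs satisfy (3.12) with the constant $\gamma$ in their own metrics. In particular, $p_k$ is well defined.

*Step 2: comparison with a single recursion.* Let $\bar H_0=\mathrm{id}$, and define $\bar H_1,\dots,\bar H_k$ by (3.11) with the pairs $(\bar s_j,\bar y_j)$ and the metric $g_z$. Put $\bar B_j=\bar H_j^{-1}$. We claim that
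$$\lambda^{-1}\le\bar H_j\le\lambda\qquad(0\le j\le k).\tag{A.3}$$
This is clear for $j=0$. Suppose it holds up to the index $j$. By (A.2), the operators $J$, $J^*$, and $S$ used at time $j$ differ from their barred counterparts by $O(\varepsilon_j)$. Lemma A.1(iii) gives
$$\|H_{l,j}-\bar H_l\|=O(\omega_j)\qquad(l\le j).\tag{A.4}$$
If $j<k$, then $s_j=-\alpha_jH_{j,j}G_j$, and therefore
$$\bar B_j\bar s_j=-\alpha_jG_j+O(\omega_j\|s_j\|).\tag{A.5}$$
These estimates also hold at all earlier indices. We use them to prove (A.3) for $j+1$.

*Step 3: the kernel.* The update of the inverse is
$$\bar B_{j+1}=\bar B_j-\frac{\bar B_j\bar s_j\otimes\bar B_j\bar s_j}{g_z(\bar s_j,\bar B_j\bar s_j)}+\frac{\bar y_j\otimes\bar y_j}{g_z(\bar s_j,\bar y_j)} .$$
By (A.1) and (A.5), both $P\bar B_j\bar s_j$ and $P\bar y_j$ are $O(\omega_j\|s_j\|)$. Thus $(\bar B_{j+1}-\bar B_j)P=O(\omega_j)$, and summation gives $(\bar B_{j+1}-\mathrm{id})P=O(\varepsilon)$.

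The operator $\bar H_{j+1}$ arises from $\bar H_j$ by one update satisfying (3.12), so it is $O(1)$. Multiplying by it yields
$$(\bar H_{j+1}-\mathrm{id})P=O(\varepsilon).\tag{A.6}$$

*Step 4: the complement of the kernel.* On $\mathcal N$ define
$$E_j=A^{1/2}\bar H_jA^{1/2},\qquad e_j=\frac{A^{1/2}\bar s_j}{\|A^{1/2}\bar s_j\|_z},\qquad\Pi_j=\mathrm{id}-e_j\otimes e_j .$$
For the pair $(\bar s_j,A\bar s_j)$, the operators in (3.11) satisfy $JA^{1/2}=A^{1/2}\Pi_j$ and $A^{1/2}SA^{1/2}=e_j\otimes e_j$. By (A.1) and (3.6), it follows that
$$E_{j+1}=\Pi_jE_j\Pi_j+e_j\otimes e_j+F_j,\qquad\|F_j\|=O(\varepsilon_j),\tag{A.7}$$
where $F_j$ is selfadjoint and has finite rank.

Without $F_j$, this recursion preserves the bounds $\beta_-\le E\le\beta_+$, because $\beta_-\le1\le\beta_+$. Since $E_0=A|_{\mathcal N}$, we obtain
$$\beta_--O(\varepsilon)\le E_{j+1}\le\beta_++O(\varepsilon).$$
The compression of $\bar H_{j+1}$ to $\mathcal N$ is $A^{-1/2}E_{j+1}A^{-1/2}$. It therefore lies between $2/\lambda-O(\varepsilon)$ and $\lambda/2+O(\varepsilon)$. By (A.6), the block on $\ker A$ is $\mathrm{id}+O(\varepsilon)$ and the off-diagonal blocks are $O(\varepsilon)$. For small $\varepsilon$ this proves (A.3) for $j+1$, and hence for all indices up to $k$.

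*Step 5: regularity of $p_k$.* By (A.4) with $j=k$, all $H_{l,k}$ lie between $(2\lambda)^{-1}$ and $2\lambda$ with respect to $g_{x_k}$. This gives (3.3). Lemma A.1(ii), (3.6), and (3.7) give a representation (3.4) whose coefficients have total size at most
$$1+C\sum_{j<k}\frac{\|G_k\|}{\|s_j\|}\le1+\frac{C'}{1-\rho}=:\Lambda' .$$
Here $C'$ depends only on $\gamma$, $\lambda$, and the constants of Lemmas 2.1 and 3.4. It does not depend on $m$, $q$, or $\varepsilon$, so the choice of constants is not circular. Thus $p_k$ is regular, and Theorem 3.5 applies to the entire BFGS run. ∎

**Proof of Theorem 3.8.** Steps 1–4 above now apply to the BFGS run itself, with $z=x_\infty$ and for all indices. Put $D_j=E_j-\mathrm{id}$ on $\mathcal N$. Then
$$D_{j+1}=\Pi_jD_j\Pi_j+F_j .$$
Since $A$ is invertible on $\mathcal N$, the operator $D_0=A^{-1}(A^2-A)|_{\mathcal N}$ is compact. Hence every $D_j$ is compact.

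We first show that $D_je_j\to0$, by a finite rank approximation in the spirit of [8]. Given $\eta>0$, choose $l$ with $\sum_{j\ge l}\|F_j\|\le\eta$. Choose a finite rank operator $D_l'$ with $\|D_l-D_l'\|\le\eta$, and set $D_{j+1}'=\Pi_jD_j'\Pi_j$. Then $\|D_j-D_j'\|\le2\eta$ for $j\ge l$. In the Hilbert–Schmidt norm,
$$\|D_{j+1}'\|_{\mathrm{HS}}^2\le\|D_j'\|_{\mathrm{HS}}^2-\|D_j'e_j\|_z^2 .$$
So $D_j'e_j\to0$, and $\limsup_j\|D_je_j\|_z\le2\eta$. As $\eta$ is arbitrary, $D_je_j\to0$.

Next put $w_j=A\bar s_j-\bar B_j\bar s_j$. Then
$$A^{1/2}\bar H_jw_j=\|A^{1/2}\bar s_j\|_z\,D_je_j,$$
so $(\mathrm{id}-P)\bar H_jw_j=o(\|s_j\|)$. By (A.1) and (A.5), also $Pw_j=o(\|s_j\|)$. From
$$\lambda^{-1}\|w_j\|_z^2\le g_z(\bar H_jw_j,w_j)\le\big(\|(\mathrm{id}-P)\bar H_jw_j\|_z+\lambda\|Pw_j\|_z\big)\|w_j\|_z$$
we conclude that $w_j=o(\|s_j\|)$. With (A.1) and (A.5), this is the Dennis–Moré condition [5],
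$$Ap_j+G_j=o(\|G_j\|).\tag{A.8}$$

By (3.8), $|p_j|_0\le|s_j|_0/\underline\alpha\to0$. We may therefore apply (2.4) with $s=tp_j$. Together with (A.8), it gives
$$\mathrm Df_{R_{x_j}}(tp_j)p_j=(1-t)\,\mathrm Df(x_j)p_j+o(\|G_j\|^2),$$
uniformly for $t\in[0,1]$. Evaluate this at $t=1$, and also integrate it over $[0,1]$. By (3.3) and $c_1<\frac12$, the unit step satisfies the strong Wolfe conditions for large $j$. Since $\bar\alpha\geq 2\lambda/(c_1\mu)>1$, it is admissible and is chosen.

Now (2.3) and (A.8) give $\|G_{j+1}\|=o(\|G_j\|)$. The Q-superlinear rate follows from (3.8). The assertion for the $C^l$ norms follows from (3.2) and the Sobolev embedding theorem. ∎
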